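\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Pathological Thresholds of Event--Triggered Sensors:\\
a Kalman--Ho--Narendra Theorem for Unforced Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask at which thresholds a sensor with a relative triggering rule destroys observability. The plant is linear, unforced and observable, with a scalar output and no zero eigenvalue. The dwell time is at most $(1-\sigma)\tau^*$, where $\sigma\in(0,1)$ is the threshold and $\tau^*$ depends only on the plant. We prove that observability can be lost only if $(1-\sigma)^a(1+\sigma)^b=e^{-\lambda h}$, with $\lambda$ a real eigenvalue, $h$ a classical pathological sampling period, and $a,b$ explicitly bounded nonnegative integers. These thresholds can accumulate only at one. At any other threshold, the samples in a window of fixed length determine the state, uniformly over the nonzero trajectories, and this persists under small Lipschitz nonlinearities. We give the exact list of exceptional thresholds when no nonreal eigenvalue shares its real part with a real one. With a vector sensor node, or with a long dwell time, whole intervals of thresholds can fail.
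\end{abstract}

\section{Introduction}

An observer connected to a plant through a digital network sees only samples of the output. For periodic sampling, the theorem of Kalman, Ho and Narendra~\cite{KHN} says when these are enough. An observable single--output linear plant remains observable unless the period $h$ is \emph{pathological}, meaning that $e^{\mu h}=e^{\mu'h}$ for two distinct eigenvalues. Sampling can therefore be as slow as desired, provided a discrete set of periods is avoided. Event triggering~\cite{Tabuada} replaces the period by a threshold. In the observer--based scheme of Etienne, Di~Gennaro and Barbot~\cite{EDB}, as in~\cite{TC}, a sensor waits for a dwell time and then transmits once the relative change of its own output exceeds $\sigma$. Stability is obtained in~\cite{EDB} for small thresholds. Notes left in the source file of that paper raise the possibility of hidden estimation errors, and answer that the trigger creates no singularities of observation. This suggests a question about the sensor itself, beyond the small--threshold range: \emph{which thresholds are pathological?}

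The results known to us do not answer it. For irregular sampling, observability holds if the samples outnumber the possible zeros of a free response~\cite{Wang}. This calls for a Nyquist--type rate, which a coarse trigger need not supply. Other works choose the sampling pattern~\cite{Kreisselmeier}, force transmissions with a timer~\cite{Tanwani}, or study pathological periods in networks of observers~\cite{WSC}. With event--triggered measurements, \cite{SetM} and \cite{Petri} recover the state up to a bounded error. Reconstruction from the event times of integrate--and--fire sensors is studied in~\cite{Sauer}. The difficulty in our question is that the plant is fixed, while the sampling instants depend on the unknown state and may be both sparse and aperiodic.

We treat unforced observable linear plants with a scalar output, no zero eigenvalue and a short dwell time. We show that a loss of observability always comes from a pathological period, over which a real mode changes by the same factor as a bounded number of trigger steps. This yields an explicit discrete list containing all the bad thresholds, and the list is exact under a generic condition on the spectrum. The proof uses the classical representation of quasi--periodic functions on a torus and a transcendence theorem of Ax~\cite{Ax}. The way in which arithmetic progressions of zeros emerge is reminiscent of the Skolem--Mahler--Lech theorem~\cite{Lech}.

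Section~II describes the sensor and two ways of losing observability. Section~III proves the main result. Section~IV treats several sensors and shows by examples what limits the theorem. Section~V computes the list for the linearized robot of~\cite{EDB}, and Section~VI concludes.

\medskip\noindent\textsl{Notation:} $|\cdot|$ is the Euclidean norm and $\ii$ is the imaginary unit. A trigonometric polynomial on $\R^d$ is a finite sum $\sum_v c_ve^{\ii v\cdot\theta}$ with $v\in\Z^d$. Its frequency vectors are the $v$ with $c_v\ne0$. A maximum of absolute values over an empty set is zero. We write
\[
\ell_+=-\ln(1-\sigma)>0,\qquad \ell_-=-\ln(1+\sigma)<0 .
\]

\section{Problem formulation and definitions}

\subsection{The Plant and the Triggering Rule}

The plant is
\begin{equation}\label{plant}
\dot x=Ax,\qquad y=Cx,\qquad x\in\R^n,
\end{equation}
and $\E=\{t\mapsto Ce^{At}x_0\}$ is the space of its outputs. Given a threshold $\sigma\in(0,1)$ and a dwell time $\tau>0$, the sensor samples at the instants
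\begin{equation}\label{rule}
t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k+\tau:\ |y(t)-y(t_k)|>\sigma|y(t)|\},
\end{equation}
and stops if this set is empty. This is the sensor rule of~\cite{EDB}. The observer receives the \emph{record} $(t_k,y(t_k))_k$. For a positive scalar output, the inequality in~\eqref{rule} means that $\ln y(t)-\ln y(t_k)\notin[\ell_-,\ell_+]$.

We also consider the Lipschitz perturbations
\begin{equation}\label{nonlin}
\dot x=Ax+\phi(t,x),\quad y=Cx,\qquad
\phi(t,0)=0,\quad |\phi(t,x)-\phi(t,x')|\le\rho|x-x'|,
\end{equation}
with $\phi$ continuous.

\subsection{Definitions}

\begin{definition}
Fix the plant~\eqref{plant} and $\tau$. The threshold $\sigma$ is \emph{singular} if there are nonzero $y,w\in\E$ such that $w$ vanishes at all the sampling instants generated by $y$. It is \emph{aliasing} if two distinct initial states produce the same record.
\end{definition}

At a singular threshold, the sampled observability matrix $(Ce^{At_k})_k$ is rank deficient along some nonzero trajectory. At an aliasing threshold no observer can always recover the state, even by using the absence of events. For an observable plant aliasing implies singularity, with $w$ the difference of the two outputs.

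\begin{definition}
The threshold $\sigma$ is \emph{resonant of order} $a+b\ge1$, where $a,b\ge0$ are integers, if
\begin{equation}\label{res}
(1-\sigma)^a(1+\sigma)^b=e^{-\lambda h},\qquad e^{\mu h}=e^{\mu'h}
\end{equation}
for some $h>0$, some real eigenvalue $\lambda$ of $A$, and some eigenvalues $\mu\ne\mu'$ of $A$.
\end{definition}

\section{Main result}

\subsection{Hypotheses on the Plant and on the Dwell Time}

Throughout this section we assume $(B_1)$--$(B_3)$.
\begin{enumerate}
\item[$(B_1)$] The output is scalar and $(A,C)$ is observable.
\item[$(B_2)$] $\det A\ne0$.
\item[$(B_3)$] $\tau\le(1-\sigma)\tau^*$, with $\tau^*$ given by~\eqref{taustar} below.
\end{enumerate}

By $(B_1)$, $\E$ consists of all real solutions of $\chi_A(d/dt)y=0$, where $\chi_A$ is the characteristic polynomial. Such an equation is disconjugate on short intervals~\cite{Coppel}: there is $\delta>0$ such that a nonzero element of $\E$ has at most $n-1$ zeros in any closed interval of length $\delta$. Put
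\[
c_0=\min_{|x|=1}\ \max_{0\le s\le\delta/2}|C(e^{-As}-I)x|,\qquad
c_1=\max_{|s|\le\delta}\max\{|Ce^{As}|,|CAe^{As}|\}.
\]
By $(B_1)$ and $(B_2)$, no nonzero state has a constant output, so $0<c_0\le2c_1$. Define
\begin{equation}\label{taustar}
\kappa=\frac{c_0}{2^{n+2}},\qquad
\sigma_0=\frac{c_0}{2(n+1)c_1},\qquad
\tau^*=\min\Big\{\frac{\delta}{2n},\ \frac{\sigma_0\kappa}{2c_1}\Big\}.
\end{equation}
In particular $\tau^*\le\sigma_0$ and $c_1\tau^*\le\kappa$.

The next condition holds for generic $A$. It is assumed only where stated.
\begin{enumerate}
\item[$(B_4)$] No nonreal eigenvalue of $A$ has the same real part as a real eigenvalue.
\end{enumerate}
Let $\Gamma\subset\R$ be the additive group generated by the imaginary parts of the eigenvalues. It is free of finite rank $d$. Set $N=1$ if $(B_4)$ holds. Otherwise, let $N$ be the largest integer $q$ such that $\mu-\mu'\in\ii q\Gamma$ for some eigenvalues $\mu\ne\mu'$. This is finite, since a nonzero element of $\Z^d$ is divisible by only finitely many integers.

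\begin{remark}
If $\det A=0$, some nonzero output is constant and is sampled only once. Every threshold is then singular, provided $n\ge2$. So $(B_2)$ is needed.
\end{remark}

\subsection{Sampling Sequences that Hide an Output}

\begin{lemma}\label{gap}
There is $H>0$, depending on $\sigma$, such that no nonzero $y\in\E$ satisfies $|y(t)-\bar y|\le\sigma|y(t)|$, with $\bar y$ constant, on an interval of length $H$.
\end{lemma}

\begin{proof}
Otherwise there are such intervals of unbounded length. Shift them to start at $0$ and normalize $|x(0)|=1$. The constants satisfy $|\bar y|\le2|y(0)|$, so a subsequence yields a nonzero $y\in\E$ for which the inequality holds on $[0,\infty)$. Then $\bar y\ne0$, the sign of $y$ is constant, and $|\bar y|/2\le|y|\le|\bar y|/(1-\sigma)$. By observability $x$ is bounded. Hence $\int_0^ty=CA^{-1}(x(t)-x(0))$ is bounded, a contradiction.
\end{proof}

We need a form of~\eqref{rule} that survives limits. Call an infinite sequence $0\le t_0<t_1<\cdots$ \emph{compatible} with $y$ if, for every $k$, $t_{k+1}\ge t_k+\tau$ and
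\begin{align}
|y(t_{k+1})-y(t_k)|&\ge\sigma|y(t_{k+1})|,\label{fire}\\
|y(t)-y(t_k)|&\le\sigma|y(t)|\quad\text{for }t_k+\tau<t<t_{k+1}.\label{wait}
\end{align}
Let $y\in\E$ be nonzero. By Lemma~\ref{gap}, the instants~\eqref{rule} form an infinite sequence, which is compatible with $y$. Also, every compatible sequence has gaps at most $H+\tau$.

In Lemmas~\ref{burst}--\ref{rigid}, we suppose that $y,w\in\E$ are nonzero, that $(t_k)$ is compatible with $y=Cx$, and that $w(t_k)=0$ for all $k$. The first point is that $y$ cannot approach zero relative to the state, since the resulting burst of samples would reveal $w$.

\begin{lemma}\label{burst}
For $t\ge t_0+\delta$ one has $|y(t)|\ge(1-\sigma)\kappa|x(t)|$. For all large $k$,
\[
\ln|y(t_{k+1})|-\ln|y(t_k)|\in\{\ell_+,\ell_-\}.
\]
\end{lemma}

\begin{proof}
Fix $t\ge t_0+\delta$ and normalize $|x(t)|=1$, so that $|y|,|\dot y|\le c_1$ on $[t-\delta,t]$. Let $I=[t-\delta/2,t]$ and $\eta=c_1\tau$. Then
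\begin{equation}\label{step}
|y(r)-y(t_k)|\le\sigma|y(r)|+\eta\qquad\text{for }r\in I\cap[t_k,t_{k+1}].
\end{equation}
This follows from the bound on $\dot y$ if $r\le t_k+\tau$, and from~\eqref{wait} otherwise.

Choose $s\in I$ with $|y(s)-y(t)|\ge c_0$. Let $t_i\le s<t_{i+1}$ and $t_j\le t<t_{j+1}$. The instants $t_{i+1},\dots,t_j$ are zeros of $w$ in $I$, so $j-i\le n-1$. The list $t,t_j,t_{j-1},\dots,t_i$ therefore has at most $n$ steps. By~\eqref{step}, each step at most doubles $|y|+\eta$. Using~\eqref{step} once more, at $r=s$, gives
\[
(1-\sigma)|y(s)|\le|y(t_i)|+\eta\le2^n(|y(t)|+\eta).
\]
Since $c_0\le|y(s)|+|y(t)|$, we obtain $|y(t)|+\eta\ge2(1-\sigma)\kappa$. By $(B_3)$, $\eta\le(1-\sigma)\kappa$, and the first claim follows.

Adding the same instances of~\eqref{step}, at most $n+1$ in number, gives $c_0\le(n+1)c_1(\sigma+\tau)$. Thus $\sigma+\tau\ge2\sigma_0$, and so $\sigma\ge\sigma_0$. If we had $t=t_{k+1}=t_k+\tau$, then~\eqref{fire} would give
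\[
c_1\tau\ge\sigma|y(t)|\ge\sigma_0(1-\sigma)\kappa,
\]
contrary to $(B_3)$. Hence $t_{k+1}>t_k+\tau$ for large $k$. Now~\eqref{wait} forces equality in~\eqref{fire}, that is, $y(t_k)=(1\pm\sigma)y(t_{k+1})$.
\end{proof}

We may thus assume that $y(t)>0$ for large $t$. Let the components of $\omega\in\R^d$ be a basis of $\Gamma$. They are rationally independent. Keeping the dominant terms as $t\to\infty$, write
\begin{equation}\label{asym}
y(t)=t^{p}e^{\lambda t}\big(P(t\omega)+o(1)\big),\qquad
w(t)=t^{p'}e^{\alpha t}\big(W(t\omega)+o(1)\big).
\end{equation}
Here $\lambda,\alpha\in\R$, and $P,W$ are nonzero real trigonometric polynomials on $\R^d$. Each frequency vector $v$ of $P$ gives an eigenvalue $\lambda+\ii v\cdot\omega$, and each one of $W$ gives an eigenvalue $\alpha+\ii v\cdot\omega$. Since $w$ has arbitrarily large zeros, $W$ is not constant and $d\ge1$.

\begin{lemma}\label{torus}
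$P$ is positive everywhere, and $\lambda$ is a nonzero eigenvalue of $A$. Put
\[
F(\theta,s)=\lambda s+\ln P(\theta+s\omega).
\]
Every $\theta\in\R^d$ has a \emph{chain}, by which we mean an infinite sequence $s_0<s_1<\cdots$ with gaps in $[\tau,H+\tau]$ such that
\begin{equation}\label{chain}
W(\theta+s_k\omega)=0,\qquad F(\theta,s_{k+1})-F(\theta,s_k)\in\{\ell_+,\ell_-\}.
\end{equation}
\end{lemma}

\begin{proof}
By Kronecker's theorem there are $T_j\to\infty$ with $T_j\omega\to\theta$ modulo $2\pi\Z^d$. Locally uniformly in $s$,
\[
\frac{y(T_j+s)}{T_j^{p}e^{\lambda T_j}}\to e^{\lambda s}P(\theta+s\omega),\qquad
\frac{w(T_j+s)}{T_j^{p'}e^{\alpha T_j}}\to e^{\alpha s}W(\theta+s\omega).
\]
Lemma~\ref{burst} gives $c_1y(T_j)\ge(1-\sigma)\kappa\max_{|s|\le\delta}|y(T_j+s)|$. The first limit is a nonzero analytic function of $s$, so $P(\theta)>0$. The constant term of $P$ is its mean, which is therefore positive. Hence $\lambda$ is an eigenvalue, and $\lambda\ne0$ by $(B_2)$.

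Now list the nonnegative numbers of the form $t_k-T_j$ in increasing order. For large $j$ the first is at most $H+\tau$, and the gaps lie in $[\tau,H+\tau]$. A diagonal subsequence of these lists converges termwise. Its limit satisfies~\eqref{chain} by Lemma~\ref{burst}.
\end{proof}

The next lemma is the core of the argument. It uses two published results.

\emph{Ax's theorem}~\cite[Theorem~3]{Ax}. Let $f_1,\dots,f_J$ be germs of complex--valued analytic functions of several variables, such that no nontrivial integer combination of them is constant. Then $\mathbb C(f_1,\dots,f_J,e^{f_1},\dots,e^{f_J})$ has transcendence degree over $\mathbb C$ at least $J$ plus the generic rank of the Jacobian of $(f_1,\dots,f_J)$.

\emph{Semialgebraic dimension}~\cite[Chapter~2]{BCR}. A semialgebraic subset with empty interior in a semialgebraic manifold of dimension $d-1$ has dimension at most $d-2$. Its closure in the ambient space has the same dimension, and is a finite union of smooth manifolds of dimension at most $d-2$. For $d=1$ the subset is empty.

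\begin{lemma}\label{rigid}
The relations~\eqref{res} hold with $1\le a+b\le N$, with the $\lambda$ of~\eqref{asym}, and with $\re\mu=\alpha$.
\end{lemma}

\begin{proof}
Suppose first that $(B_4)$ holds. Then $P$ is constant. A chain is therefore an arithmetic progression, whose step $h$ satisfies $\lambda h=\ell_+$ or $\lambda h=\ell_-$ according to the sign of $\lambda$. Since $W(\theta+s\omega)$ vanishes on it, the Vandermonde determinant shows that the numbers $e^{\ii h v\cdot\omega}$, for $v$ a frequency vector of $W$, are not all distinct. This proves the claim.

For the general case let $D=\omega\cdot\nabla$, $W_r=D^rW$, and
\[
\Sigma_r=\{\vartheta\in\R^d:\ W_r(\vartheta)=0,\ DW_r(\vartheta)\ne0\},\qquad 0\le r\le n-2 .
\]
These are analytic hypersurfaces transversal to $\omega$. They cover the zeros of $W$. Indeed, $s\mapsto W(\vartheta+s\omega)$ is a nonzero sum of at most $n$ exponentials, so its zeros have multiplicity at most $n-1$. On $\Sigma_r$ define the vector
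\begin{equation}\label{xi}
\xi_r=\nabla\ln P-\frac{\lambda+D\ln P}{DW_r}\,\nabla W_r,
\qquad\text{so that}\qquad \xi_r\cdot\omega=-\lambda\ne0 .
\end{equation}

\emph{Step 1: this vector is conserved along some chain.}
By the implicit function theorem, each set $\{(\theta,s):\theta+s\omega\in\Sigma_r\}$ is a countable union of analytic graphs $s=g(\theta)$ over open balls. On such a graph $\nabla g=-\nabla W_r/DW_r$, and so
\[
\nabla_\theta\big[F(\theta,g(\theta))\big]=\xi_r(\theta+g(\theta)\omega).
\]
Take any two graphs $g,\tilde g$, possibly with different $r$, and any $\ell\in\{\ell_+,\ell_-\}$. The function
\[
F(\theta,\tilde g(\theta))-F(\theta,g(\theta))-\ell
\]
is analytic on the intersection of two balls. Either it vanishes identically, or its zero set has measure zero. Fix $\theta$ outside all these countably many null sets.

Take a chain for this $\theta$. Put $\theta_k=\theta+s_k\omega$ and choose $r_k$ with $\theta_k\in\Sigma_{r_k}$. By~\eqref{chain}, one of the functions formed from the graphs through $(\theta,s_k)$ and $(\theta,s_{k+1})$ vanishes at $\theta$. It therefore vanishes identically, and so does its gradient. Hence $\xi_{r_k}(\theta_k)=\xi$ for one vector $\xi\ne0$ and all $k$.

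\emph{Step 2: long runs of the chain lie on open pieces where it is constant.}
Let
\[
Y_r=\{\vartheta\in\Sigma_r:\ W(\vartheta)=0,\ \xi_r(\vartheta)=\xi\},
\]
and let $Y_r^\circ$ be its interior in $\Sigma_r$. We have $\theta_k\in Y_{r_k}$. Call $k$ \emph{good} if $\theta_k\in Y_{r_k}^\circ$.

These sets are periodic. They are semialgebraic on the torus $\R^d/2\pi\Z^d$, embedded by the coordinates $(\cos\vartheta_j,\sin\vartheta_j)$. Each $Y_r\setminus Y_r^\circ$ has empty interior in $\Sigma_r$. So the closure $Z$ of their union has dimension at most $d-2$. For any $L>0$, the subset $Z-[0,L]\omega$ of the torus is then compact and has measure zero. The half--orbit $\{\theta+s\omega:s\ge s_0\}$ is dense, so it has a point outside this subset. The orbit segment of duration $L$ starting there misses $Z$. As the gaps of the chain are bounded, there are arbitrarily long runs of consecutive good indices.

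\emph{Step 3: if $k$ is good, then $W=0$ and $P$ is constant on the whole hyperplane $\theta_k+\xi^\perp$.}
This is trivial for $d=1$. Let $d\ge2$, and let $M\subset Y_{r_k}^\circ$ be a connected coordinate neighborhood of $\theta_k$ in $\Sigma_{r_k}$. By~\eqref{xi}, the gradient of $\ln P-\xi\cdot\vartheta$ is normal to $M$. So, for some $c>0$,
\begin{equation}\label{onM}
W(\vartheta)=0,\qquad P(\vartheta)=c\,e^{\xi\cdot\vartheta}\qquad(\vartheta\in M).
\end{equation}
Consider the $d+1$ functions $\ii\vartheta_1,\dots,\ii\vartheta_d,\ \xi\cdot\vartheta$ on $M$. Their Jacobian has rank $d-1$. They generate a field of transcendence degree at most $d$, the last being a linear combination of the others. Their exponentials generate a field of transcendence degree at most $d-1$. Indeed, by~\eqref{onM} the $e^{\ii\vartheta_j}$ satisfy a nontrivial polynomial relation, and $e^{\xi\cdot\vartheta}$ is a rational function of them. The total is at most $2d-1<(d+1)+(d-1)$.

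By Ax's theorem, $m_0\,\xi\cdot\vartheta+\ii\,m_1\cdot\vartheta$ is constant on $M$ for some nonzero $(m_0,m_1)\in\Z\times\Z^d$. Its real or its imaginary part shows that $M$ is an open subset of an affine hyperplane. By analytic continuation, \eqref{onM} holds on all of this hyperplane. Since $P$ is bounded, $\xi\cdot\vartheta$ is constant there. The hyperplane is thus $\theta_k+\xi^\perp$, and $P$ is constant on it.

\emph{Step 4: the chain returns to the same hyperplane of the torus.}
Two exponentials $e^{\ii v\cdot\vartheta}$ and $e^{\ii v'\cdot\vartheta}$ restrict to the same character of $\xi^\perp$ exactly when $v-v'\in\R\xi$. Distinct characters are linearly independent. Since $W\not\equiv0$ vanishes on a translate of $\xi^\perp$, the line $\R\xi$ contains a nonzero integer vector. Write $\R\xi\cap\Z^d=\Z m$, with $m$ primitive. Grouping the frequency vectors of $W$ modulo $\Z m$ gives
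\[
W(\vartheta)=\sum_l e^{\ii v_l\cdot\vartheta}\,Q_l(e^{\ii m\cdot\vartheta}),
\]
where the $v_l$ are distinct modulo $\Z m$ and the $Q_l$ are polynomials with $Q_l(0)\ne0$. By Step~3 and the same independence, $Q_1(e^{\ii m\cdot\theta_k})=0$ for every good $k$.

Let $q=\deg Q_1\ge1$. Both $v_1$ and $v_1+qm$ are frequency vectors of $W$. Hence
\[
\mu'=\alpha+\ii v_1\cdot\omega,\qquad \mu=\mu'+\ii q\,m\cdot\omega
\]
are distinct eigenvalues, and $q\le N$. Among $q+1$ consecutive good indices there are $i<j$ with $e^{\ii m\cdot\theta_i}=e^{\ii m\cdot\theta_j}$. Put $h=s_j-s_i$. Then $h\,m\cdot\omega\in2\pi\Z$, so $e^{\mu h}=e^{\mu'h}$.

As $m$ is primitive, the hyperplanes $\theta_i+m^\perp$ and $\theta_j+m^\perp$ differ by a translation in $2\pi\Z^d$. Step~3 gives $P(\theta_i)=P(\theta_j)$. Summing the increments in~\eqref{chain}, we get
\[
\lambda h=F(\theta,s_j)-F(\theta,s_i)=a\ell_++b\ell_-,\qquad a+b=j-i\le q,
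\]
which is the first relation in~\eqref{res}.
\end{proof}

\subsection{The Pathological Thresholds}

\begin{theorem}\label{main}
Assume $(B_1)$, $(B_2)$ and $(B_3)$.
\begin{enumerate}
\item[(a)] If $\sigma$ has no resonance of order at most $N$, then it is not singular. Moreover, there are $T,K,\rho>0$ with the following property for every plant~\eqref{nonlin}. If $x$ is a nonzero solution with sampling instants $t_k$, and $\tilde x$ is any solution, then for all $s\ge0$
\begin{equation}\label{unif}
|x(s)-\tilde x(s)|\le K\max_{t_k\in[s,s+T]}|Cx(t_k)-C\tilde x(t_k)| .
\end{equation}
\item[(b)] If $\sigma$ is aliasing, it has a resonance of order at most $N$ with $\re\mu\le\lambda$.
\item[(c)] If $\sigma$ has a resonance of order one, it is singular. If this resonance has $\re\mu\le\lambda$, it is aliasing.
\end{enumerate}
In particular, if $(B_4)$ also holds, then $\sigma$ is singular if and only if
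\begin{equation}\label{list}
\sigma=|1-e^{-\lambda h}|
\end{equation}
for a real eigenvalue $\lambda$ and an $h>0$ with $e^{\mu h}=e^{\mu'h}$ for two eigenvalues $\mu\ne\mu'$. It is aliasing if and only if these can be chosen with $\re\mu\le\lambda$.
\end{theorem}

\begin{proof}
(a) The first claim follows from Lemma~\ref{rigid}. Suppose that for each integer $j\ge1$, \eqref{unif} fails with $T=K=j$ and $\rho=1/j$, for some $\phi_j,x_j,\tilde x_j,s_j$. Put $z_j=x_j-\tilde x_j$. Both $x_j(s_j)$ and $z_j(s_j)$ are nonzero. The functions
\[
\frac{x_j(s_j+\cdot)}{|x_j(s_j)|},\qquad \frac{z_j(s_j+\cdot)}{|z_j(s_j)|}
\]
satisfy $|\dot v-Av|\le|v|/j$ and $|v(0)|=1$. By Gronwall's inequality, along a subsequence they converge locally uniformly to nonzero solutions of~\eqref{plant}. Let $y$ and $w$ be the outputs of these limits. The normalization does not affect the rule~\eqref{rule}.

List the sampling instants of $x_j$ in $[s_j,\infty)$ and subtract $s_j$, padding the list with $\infty$ if it is finite. Along a further subsequence, the $k$th entry tends to some $t_k\in[0,\infty]$, for every $k\ge0$. Suppose that $k$ is the first index with $t_k=\infty$, and set $t_{-1}=0$. For $t>t_{k-1}+\tau$ we then get $|y(t)-\bar y|\le\sigma|y(t)|$. Here $\bar y$ is a limit point of the normalized held values, which are bounded by this same inequality before the limit. This contradicts Lemma~\ref{gap}.

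All the $t_k$ are therefore finite, and they form a sequence compatible with $y$. The failure of~\eqref{unif} gives $w(t_k)=0$ for every $k$. Lemma~\ref{rigid} now yields a resonance of order at most $N$, a contradiction.

(b) Let $y\ne\tilde y$ have the same record, with $y\ne0$. The record is infinite, so $\tilde y\ne0$ too. Apply Lemma~\ref{torus} to each of them, with $w=y-\tilde y$. It shows that $t^{-1}\ln|y(t)|$ and $t^{-1}\ln|\tilde y(t)|$ converge as $t\to\infty$. The two functions agree at every $t_k$, so both limits equal $\lambda$. Neither output contains a mode with real part greater than $\lambda$, and hence $\alpha\le\lambda$ in~\eqref{asym}. Lemma~\ref{rigid} gives the claim.

(c) The real and imaginary parts of $e^{\mu t}-e^{\mu't}$ belong to $\E$ and vanish on $h\Z$. Let $w$ be a nonzero one. It has $n$ zeros in $[0,(n-1)h]$, so $(n-1)h>\delta$ and $h>\tau$. Since $\lambda h\in\{\ell_+,\ell_-\}$, the output $y=e^{\lambda t}$ is sampled exactly at $t_k=kh$. Thus $\sigma$ is singular.

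If $\re\mu\le\lambda$, then $e^{-\lambda t}w$ and its derivative are bounded on $[0,\infty)$. For small $\varepsilon\ne0$, the function $\ln(y+\varepsilon w)$ is then strictly monotone there, and it equals $\lambda t$ at every $kh$. So $y+\varepsilon w$ has the same record as $y$.

Finally, under $(B_4)$ we have $N=1$, and~\eqref{list} describes the resonances of order one.
\end{proof}

\begin{corollary}\label{discrete}
Under $(B_1)$ and $(B_2)$, consider the thresholds that are singular for some dwell time satisfying $(B_3)$. There are finitely many in $(0,1-\varepsilon]$, for each $\varepsilon>0$. There are finitely many in all if $A$ has no positive real eigenvalue. There are none if the eigenvalues are all real or all nonreal.
\end{corollary}

\begin{proof}
There are finitely many choices of $a,b,\lambda,\mu,\mu'$ in~\eqref{res}. For each, $h$ is a positive multiple of $2\pi/|\mu-\mu'|$, and each $h$ gives a nonconstant polynomial equation for $\sigma$. If $\lambda<0$, then $e^{-\lambda h}\le2^N$ bounds $h$. If $\lambda>0$ and $\sigma\le1-\varepsilon$, then $e^{-\lambda h}\ge\varepsilon^N$ bounds $h$. Lastly, \eqref{res} requires both a real and a nonreal eigenvalue.
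\end{proof}

\begin{remark}
In case (a), take the observer that fits a solution of~\eqref{nonlin} to the samples of the last $T$ time units, and returns zero if there are none. By~\eqref{unif} with $\tilde x=0$, only the zero solution leaves such a window empty. The observer is therefore exact from time $T$ on, whatever the trajectory. For these unforced plants, this is the trajectory--independent convergence asked about at the end of~\cite{EDB}.
\end{remark}

\begin{remark}\label{inputs}
Let $\dot x=Ax+Bu$, where the known input is generated by $\dot\zeta=S\zeta$, $u=G\zeta$, with $\det S\ne0$. The forced output and all the free responses solve $(\chi_A\chi_S)(d/dt)y=0$. Theorem~\ref{main}(a) can be applied to a companion realization of this equation, with its own $\tau^*$, $N$ and resonances. Under those hypotheses, the samples of any nonzero output determine $x$.
\end{remark}

\section{Examples and Limits of the Framework}

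\subsection{Several Scalar Nodes}

\begin{corollary}\label{nodes}
Let $(A,C)$ be observable, with $\det A\ne0$. Let each row $C_j\ne0$ of $C$ have its own sensor~\eqref{rule}, with parameters $\sigma_j,\tau_j$. Suppose that, for the observable part of each $(A,C_j)$, $(B_3)$ holds and $\sigma_j$ has no resonance of order at most the corresponding $N$. Then the records determine the initial state.
\end{corollary}

\begin{proof}
Each observable part satisfies $(B_1)$ and $(B_2)$. By Theorem~\ref{main}(a), two states with the same record at node $j$ have the same output $y_j$. If this holds for every $j$, the states coincide.
\end{proof}

\subsection{A Vector Node}

The nodes of~\cite{EDB} may carry vector outputs. Discreteness can then fail, however short the dwell time.

\begin{proposition}
For each $\sigma_1\in(0,1)$ there is an observable Hurwitz plant of order five, with one node carrying three outputs, for which every $\sigma\in[\sigma_1,1)$ is aliasing for every $\tau\le\pi/2$.
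\end{proposition}

\begin{proof}
Define $\lambda<0$ by $e^{-\lambda\pi/2}=1+\sigma_1$. Take $A$ in real Jordan form, with blocks for $\lambda\pm\ii$, $\lambda$ and $\lambda\pm2\ii$, and let $y=(x_1,x_2,x_3+x_4)$. This plant is observable. For $0\le c\le1$ it has the outputs
\[
y_\varepsilon(t)=e^{\lambda t}\big(c\cos t,\ c\sin t,\ \sqrt{1-c^2}+\varepsilon\sin2t\big).
\]
For $\varepsilon=0$ and every $t$,
\[
\frac{|y_0(t+s)-y_0(t)|^2}{|y_0(t+s)|^2}
=(e^{-\lambda s}-1)^2+2c^2e^{-\lambda s}(1-\cos s).
\]
This has a positive derivative for $0<s<\pi$. At $s=\pi/2$ it equals $\sigma_1^2+2c^2(1+\sigma_1)$, and we choose $c$ to make this $\sigma^2$. Then $t_k=k\pi/2$, and at these instants $y_\varepsilon=y_0$.

For small $\varepsilon$, the corresponding ratio for $y_\varepsilon$ at $t=t_k$ is $C^1$--close to the one above on $[0,\pi]$. The closeness is uniform in $k$, by periodicity. This ratio still equals $\sigma^2$ at $s=\pi/2$, which therefore remains its first crossing. So $y_\varepsilon$ and $y_0$ have the same record.
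\end{proof}

Suppose instead that the same three outputs go to separate nodes satisfying $(B_3)$. By Corollary~\ref{nodes} and the proof of Corollary~\ref{discrete}, each node then has only finitely many thresholds to avoid.

\subsection{A Long Dwell Time}

Some restriction like $(B_3)$ is needed, even when $\tau$ is not a pathological period.

\begin{proposition}
For an observable single--output plant of order three with eigenvalues $1$ and $1\pm\ii$, every $\sigma\in[0.94,0.95]$ is aliasing for every $\tau\in[2.5,3]$.
\end{proposition}

\begin{proof}
Let $y=e^t(1+c\sin(t-\tau/2))$ with $0\le c\le1/2$, and let $\psi=\ln y$. Then $\dot\psi\ge1-1/\sqrt3$. As $c$ varies,
\[
\psi(\tau)-\psi(0)=\tau+\ln\frac{1+c\sin(\tau/2)}{1-c\sin(\tau/2)}
\]
takes every value in $[3,3.5]$. Since $2.8<\ell_+<3$, we can make it equal to $2\pi-\ell_+$, which exceeds $\ell_+$. Then $t_1=\tau$. Next, $\psi(2\pi)-\psi(\tau)=\ell_+$ and $2\pi>2\tau$, so $t_2=2\pi$. This pattern repeats with period $2\pi$.

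The output $w=e^t(\cos(t-\tau/2)-\cos(\tau/2))$ vanishes at all these instants. For small $\varepsilon$ the function $\ln(y+\varepsilon w)$ is still strictly increasing, so $y+\varepsilon w$ has the same record as $y$.
\end{proof}

\subsection{Resonances of Higher Order}

Without $(B_4)$, the list~\eqref{list} can be incomplete, and no bound on the order holds for all plants.

\begin{proposition}
Let $a,b\ge1$ be coprime, and let $\sigma$ be such that $\ell_+/\ell_-$ is irrational. There is a plant satisfying $(B_1)$ and $(B_2)$ for which $\sigma$ is aliasing for all small $\tau$, and has no resonance of order less than $a+b$.
\end{proposition}

\begin{proof}
Put $J=a+b$, $t_k=2\pi k/J$ and $\lambda=(a\ell_++b\ell_-)/2\pi\ne0$. Choose a $C^1$ function $\psi$ with the following properties:
\begin{itemize}
\item $\psi(t)-\lambda t$ is $2\pi$--periodic;
\item in each period, $a$ of the increments $\psi(t_{k+1})-\psi(t_k)$ equal $\ell_+$, and the other $b$ equal $\ell_-$;
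\item $\ell_-<\psi(t)-\psi(t_k)<\ell_+$ on $[t_k,t_{k+1})$, and $\dot\psi(t_{k+1})\ne0$.
\end{itemize}
For $\tau\le2\pi/J$, the signal $e^\psi$ is sampled exactly at the $t_k$. The three properties persist under $C^1$--small periodic perturbations that vanish at the $t_k$.

Approximate $e^{\psi(t)-\lambda t}$ in $C^1$ by a real trigonometric polynomial $P$ that agrees with it at the $t_k$. This can be done by adding a small interpolating correction to any close approximation. Then $e^{\lambda t}P(t)$ and $e^{\lambda t}(P(t)+\varepsilon\sin Jt)$ have the same record for small $\varepsilon$. For $R$ large, both are outputs of an observable plant with the simple eigenvalues $\lambda+\ii l$, $l=-R,\dots,R$.

The pathological periods of this plant are rational multiples of $2\pi$. So any resonance $(a',b')$ makes $a'\ell_++b'\ell_-$ a rational multiple of $a\ell_++b\ell_-$. By irrationality and coprimality, $(a',b')$ is an integer multiple of $(a,b)$.
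\end{proof}

\section{Application to the Flexible Link Robot}

Linearizing the unforced robot model of~\cite{EDB} at the origin gives
\[
\ddot x_1=-48.6x_1-1.25\dot x_1+48.6x_3,\qquad \ddot x_3=19.5x_1-16.2x_3 .
\]
The characteristic polynomial is $s^4+1.25s^3+64.8s^2+20.25s-160.38$. Its roots are approximately $1.390$, $-1.725$ and $-0.457\pm8.166\,\ii$. With the position sensor $y=x_1$ alone, $(B_1)$, $(B_2)$ and $(B_4)$ hold. The pathological periods are the positive multiples of $h_1\approx0.385$.

For dwell times satisfying $(B_3)$, Theorem~\ref{main} shows that the aliasing thresholds are exactly those given by the unstable mode:
\[
\sigma\approx1-e^{-0.5347k},\quad k=1,2,\dots,\qquad\text{that is,}\qquad 0.414,\ 0.657,\ 0.799,\ \dots
\]
At these values the unstable mode triggers the sensor at the zeros of a vibration of the link. The stable real mode gives one more singular threshold, $\sigma\approx0.942$. That one is not aliasing, because the hidden vibration decays more slowly than the mode that triggers the sensor. At every other threshold~\eqref{unif} holds.

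\section{Conclusion}

For unforced observable linear plants without a zero eigenvalue, a scalar relative trigger with a short dwell time preserves observability outside an explicit discrete set of thresholds. Under $(B_4)$ the singular and the aliasing thresholds are determined exactly. Vector nodes and long dwell times can produce intervals of aliasing thresholds.

When $(B_4)$ fails, we have not determined which resonances of orders $2,\dots,N$ are singular for a given plant. The results also do not cover large nonlinearities, or inputs beyond those of Remark~\ref{inputs}. The inputs produced by an event--triggered actuator are the natural next case.

\end{document}
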